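# Exact Gradient Inversion of Batches: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, the gradient of one ReLU layer can reveal a client's entire batch. Dimitrov et al. demonstrated this with the SPEAR attack, whose analysis invokes theorems of Tikhomirov and of Tao and Vu on singular Bernoulli matrices. In this work, we give a self-contained proof that needs only one union bound over zero blocks and the fact that a proper subspace has measure zero. It recovers SPEAR's reconstruction identities and sampling guarantees, including their constants. We show that the published failure bound is false as stated, and prove a replacement that is optimal up to an absolute constant. Finally, the same argument certifies which candidates are correct, a step previously handled by heuristics. In SPEAR's probabilistic model, this yields exact recovery of a batch of size $b$ with high probability at every width $m\ge(2+\varepsilon)b$.

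## 1 Introduction

**Gradient Inversion.** Clients in federated learning send gradients to a server in place of their data. An honest-but-curious server can read a single input directly from the gradient of a linear layer [1]. For a batch, it sees only mixtures of the inputs. SPEAR [2] separates these mixtures by searching for sets of neurons that are all inactive on the same input.

**The Existing Analysis.** The search works when certain submatrices of a sparse random matrix have full rank. Dimitrov et al. [2] control this event by replacing every nonzero entry with $1$ and citing singularity estimates for Bernoulli matrices [3, 4]. These are difficult theorems, and we know of no later proof of the guarantee that avoids them.

**This Work: Keeping the Continuous Entries.** The difficulty comes from the replacement step. In the model of [2], the nonzero entries have a density. A vector with such entries almost surely lies in a given subspace only if that subspace contains *all coordinate vectors in its support*. Applied to columns, this observation reduces rank estimates to counting zero blocks. Applied to rows, it gives an exact test for correct candidates.

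**Main Contributions:**

- An elementary proof of SPEAR's recovery guarantee, with no appeal to random matrix theory (Theorem 3.1 and Theorem 5.1(a)–(c)).
- A test that replaces sparsity filtering and greedy selection, and extends the guarantee to the algorithm's output (Theorem 5.1(d)).
- A counterexample to the failure bound in [2], and a proof that our corrected bound is tight up to a constant (Proposition 6.1).

## 2 Proof Overview

**Setting.** A linear layer with weights $W\in\mathbb R^{m\times n}$ and bias $c\in\mathbb R^m$ is followed by a ReLU. It receives a batch $X=(x_1|\cdots|x_b)$ of rank $b$, where $2\le b\le m,n$. Let $Z=WX+(c|\cdots|c)$, let $\mathcal L$ be the loss, and put $G=\partial\mathcal L/\partial Z\in\mathbb R^{m\times b}$. The server observes $\partial\mathcal L/\partial W$ and $\partial\mathcal L/\partial c$ and seeks the set $\{x_1,\dots,x_b\}$.

**Sparsity Model.** Call a random matrix *half-sparse* if its entries are i.i.d., equal to zero with probability $1/2$, and otherwise drawn from a distribution with a density. Our probabilistic statements assume that $G$ is half-sparse. The model of [2] is the special case of a half-normal density. We allow any dependence between $X$ and $G$.

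**Finding Facets.** Append a coordinate $1$ to each input, and call the span of all but one of the resulting vectors a *facet*. Finding a correct SPEAR direction amounts to spanning a facet with observed gradient rows (Sec. 3.1). One lemma on supports (Sec. 3.2) bounds the probability that the rows in a facet fail to span it (Sec. 3.3).

**Recognizing Facets.** By the same lemma, a subspace of dimension $b-1$ that is spanned *redundantly* by gradient rows must be a facet (Sec. 4). Intersecting facets then gives the inputs (Sec. 5).

## 3 Gradient Inversion via Linear Dependencies

In this section, we set up the linear algebra, prove the support lemma, and state its consequence for ranks. Proofs not given in place appear in App. A.

### 3.1 Gradient Rows and Facets

Let $\hat x_i=(x_i,1)$, and let $h_r$ be row $r$ of the observed matrix $(\partial\mathcal L/\partial W\mid\partial\mathcal L/\partial c)$. The entry $Z_{ri}$ is the inner product of $\hat x_i$ with row $r$ of $(W\mid c)$, so the chain rule gives

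$$
h_r=\sum_{i=1}^b G_{ri}\,\hat x_i,
\qquad\text{that is,}\qquad
\frac{\partial\mathcal L}{\partial W}=GX^\top,\quad
\frac{\partial\mathcal L}{\partial c}=G\mathbf 1. \tag{1}
$$

The linear map $e_i\mapsto\hat x_i$ is injective and sends the rows of $G$ to the $h_r$. The two families therefore have the same linear dependencies. Moreover, $h_r$ lies in the facet

$$V_i=\operatorname{span}\{\hat x_j:j\ne i\}$$

exactly when $G_{ri}=0$.

For a set $S$ of $b-1$ row indices, write $G_S$ for the corresponding submatrix. We say that $S$ *exposes* $i$ if $G_S$ has rank $b-1$ and its $i$th column is zero. Equivalently, $\{h_r:r\in S\}$ spans $V_i$. These are the sets that SPEAR searches for, as the following summary of [2, Theorems 3.2, 3.3 and 3.5] shows.

**Theorem 3.1.** *Suppose that $G$ has rank $b$ and $\partial\mathcal L/\partial W=LR$ with $L\in\mathbb R^{m\times b}$ and $R\in\mathbb R^{b\times n}$.*

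1. *There is a unique invertible $Q$ with $G=LQ$ and $X^\top=Q^{-1}R$.*
2. *If $S$ exposes $i$, then $L_S$ has rank $b-1$ and $\ker L_S=\operatorname{span}(Qe_i)$.*
3. *If $Q=\overline Q\operatorname{diag}(s)$, then $s=\overline Q^{-1}L^{-}\,\partial\mathcal L/\partial c$ for every left inverse $L^{-}$ of $L$.*

We include this theorem to cover the original formulation. Our own algorithm needs only Eq. 1.

### 3.2 The Support Lemma

**Lemma 3.2.** *Almost surely, the following holds for every column $v$ of a half-sparse matrix and every subspace $U$ spanned by some of the other columns:*

$$v\in U\quad\Longrightarrow\quad e_r\in U\ \text{ for all } r\in\operatorname{supp}v.$$

*The same holds for rows.*

*Proof.* There are finitely many choices of columns, so fix one. Condition on $U$ and on $J=\operatorname{supp}v$, which we may assume nonempty. Then $v$ has a density on the coordinate subspace $\mathbb R^J$. Unless $U$ contains $\mathbb R^J$, the intersection $U\cap\mathbb R^J$ is a proper subspace of $\mathbb R^J$, and $v$ lies in it with probability zero. For rows, transpose the matrix. ∎

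### 3.3 Rank through Zero Blocks

Consider a minimal dependent set of $s$ columns. Each is spanned by the others, and their span has dimension $s-1$. By Lemma 3.2, this span contains $e_r$ for every row $r$ in which one of the columns is nonzero. Hence, almost surely,

$$\text{a minimal dependent set of } s \text{ columns vanishes outside some } s-1 \text{ rows.} \tag{2}$$

Let $\rho(k,d)$ be the probability that a half-sparse $k\times d$ matrix, with the same entry distribution as $G$, has rank less than $d$. A union bound over the zero blocks in (2) gives the estimate that replaces [3, 4].

**Lemma 3.3.** *For all $k\ge d\ge1$, we have $\rho(k,d)\le 6d\,2^{-k}$. In addition, $\rho(d,d)\le0.939^d$.*

The second inequality serves only to match the constant in [2].

## 4 Exact Validation of Candidates

Any $b-1$ independent gradient rows span a candidate subspace, and the server must decide whether it is a facet. The following condition can be checked from the observed rows alone.

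**Definition 4.1.** A subspace $V$ spanned by gradient rows is *redundant* if every row $h_r\in V$ is a linear combination of the rows $h_{r'}\in V$ with $r'\ne r$.

**Lemma 4.2.** *Almost surely, every redundant subspace of dimension $b-1$ is a facet.*

*Proof.* Let $V$ be redundant and $h_r\in V$. Apply Lemma 3.2 to the rows of $G$ and transfer the conclusion through Eq. 1. It shows that $\hat x_i\in V$ whenever $G_{ri}\ne0$. Thus every row in $V$ is a combination of those $\hat x_i$ that lie in $V$, and these $\hat x_i$ span $V$. If $\dim V=b-1$, there are exactly $b-1$ of them. ∎

## 5 Final Algorithm and Analysis

### 5.1 Final Algorithm

**Algorithm 1.** Input: the batch size $b$ and the rows $h_1,\dots,h_m$.

1. For each set of $b-1$ rows, keep its span if it has dimension $b-1$ and is redundant.
2. Unless exactly $b$ distinct subspaces were kept, report failure.
3. For each kept subspace, intersect the other $b-1$. Output the vector in this intersection whose last coordinate is $1$, with that coordinate removed.

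This takes $\binom m{b-1}\operatorname{poly}(m,n)$ exact arithmetic operations. The sets in Step 1 can also be sampled, as in SPEAR. A redundant facet is then accepted the first time a set exposing it is drawn.

### 5.2 Analysis

**Theorem 5.1.** *Let $G$ be half-sparse and let $K\sim\operatorname{Bin}(m,1/2)$.*

**(a) One sample.** *A uniformly random set of $b-1$ rows exposes some index with probability*

$$q\ \ge\ \frac b{2^{b-1}}\left(1-\min\left\{\frac{6(b-1)}{2^{b-1}},\ 0.939^{\,b-1}\right\}\right).$$

**(b) Number of samples.** *If the sampled submatrices are taken to be i.i.d., as in [2], the expected number needed to expose all indices is $bH_b/q$, where $H_b=\sum_{j=1}^b 1/j$. For $0<\delta<1$, $\lceil (b/q)\ln(b/\delta)\rceil$ samples suffice with probability at least $1-\delta$.*

**(c) Exhaustive search.** *The probability that some index is exposed by no set satisfies*

$$p_{\rm miss}\ \le\ b\,\mathbb P[K\le b-2]+6b(b-1)(3/4)^m. \tag{3}$$

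*SPEAR's sparsity filter, with false rejection rate $p_{fr}$, adds at most $1-(1-p_{fr})^b$ to the probability of missing a correct direction.*

**(d) Exact recovery.** *Almost surely, Algorithm 1 either returns $\{x_1,\dots,x_b\}$ or reports failure. It reports failure with probability at most*

$$b\,\mathbb P[K\le b-1]+4mb(b-1)(3/4)^m. \tag{4}$$

**Required Width.** For fixed $\varepsilon>0$ and $m\ge(2+\varepsilon)b$, Hoeffding's inequality shows that (3) and (4) decay exponentially in $m$. At the default parameters of [2], $m=200$ and $b=20$, the bound (4) is below $4\cdot10^{-20}$.

The factor $2$ is necessary for this search. If $m\le2b-4$, each column of $G$ has fewer than $b-1$ zeros with probability at least $1/2$, so $p_{\rm miss}\ge1-2^{-b}$.

## 6 Comparison to the Original Analysis

The guarantee of [2] is spread over several statements. Table 1 matches them to ours. Since $6(b-1)2^{1-b}=(\frac12+o(1))^{b-1}$, part (a) gives both forms of their Lemma 5.1.

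*Table 1: The ingredients of the two proofs.*

| Statement in [2] | Argument in [2] | Here |
|---|---|---|
| Theorems 3.1–3.5 | Index calculations, one-sided inverses | Eq. 1 and a change of basis |
| Lemma 5.1 | Tikhomirov [3], Tao and Vu [4] | Part (a), by counting zero blocks |
| Lemmas 5.2 and B.2 | Coupon collector, normal approximation | Part (b), with no approximation |
| Lemma 5.3 | [3, 4], treating overlapping submatrices as independent | Part (c), by the same count |
| Selecting correct candidates | Heuristic filter and greedy search | Part (d), by Lemma 4.2 |

**The Failure Bound.** We cannot reproduce Lemma 5.3 of [2] verbatim, because it is false. In our notation, it bounds the probability of missing a correct direction by

$$b\,\mathbb E\Big[0.939^{(b-1)\binom K{b-1}}\Big]+1-(1-p_{fr})^b. \tag{5}$$

Its proof multiplies the singularity probabilities of submatrices that share rows. However, one additional zero column makes all of them singular at once.

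**Proposition 6.1.**

1. *For every fixed $b\ge3$, with filter threshold $\tau=0$, the quantity (5) is less than $p_{\rm miss}$ for all sufficiently large $m$.*
2. *For all $2\le b\le m$, if $u$ denotes the right side of (3), then $p_{\rm miss}\ge\min\{1,u\}/62$.*

Thus no valid bound on $p_{\rm miss}$ improves on $\min\{1,u\}$ by more than a constant factor, at any batch size or width. The proof is in App. B and is not needed for Theorem 5.1.

## 7 Related Work

**Gradient Inversion.** The setting, the search over sets of $b-1$ rows, Theorem 3.1 and the coupon collector argument are due to Dimitrov et al. [2]. SPEAR++ [5] retains their linear algebra and greedy selection, and accelerates the search by optimization. Bouros and Liavas [6] use the affine form of Eq. 1 to constrain approximate attacks. Certificates based on isolating individual inputs appear in [7], for an active server, and in [8].

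**Dictionary Learning.** Recovering a dictionary by intersecting subspaces spanned by the data goes back to Georgiev et al. [9] and Aharon et al. [10]. Cohen and Gillis [11] show that accidental dependencies can defeat the criterion of [9], observe that their three-dimensional example is nongeneric, and prove deterministic sufficient conditions. Lemma 4.2 excludes such accidents in the present model. Spielman et al. [12] instead identify a dictionary through sparsest vectors. Hardt and Moitra [13] use dependencies among sampled points to detect a hidden subspace.

**Generic Rank and Matchings.** Our tools are classical. Statement (2) is a form of the relation between generic rank and bipartite matchings [14], and the union bound over zero blocks follows Erdős and Rényi [15]. The argument for small dimensions in Lemma 3.3 is the usual column-by-column argument associated with Odlyzko [16]. In matroid language, Lemma 4.2 says that cyclic flats of a transversal matroid span faces of a simplex, as in Brylawski's representation [17]. Our contribution is to show that one short lemma underlying these facts suffices for the whole analysis of SPEAR. None of these results is assumed in our proofs.

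## 8 Limitations

Like [2], we analyze independent entries, which only approximate the gradients of a real network. Part (b) also inherits their idealization of independent submatrices, while parts (a), (c) and (d) do not use it. Algorithm 1 requires exact arithmetic and exponential time, and we make no claim about noisy gradients. Finally, Lemma 3.3 depends on the density of the nonzero entries, so it does not reprove the Bernoulli theorems of [3, 4].

## 9 Conclusion

In the sparsity model of SPEAR, every linear dependency is almost surely explained by a block of zeros. This fact bounds the probability of missing a correct candidate and lets the server reject all incorrect ones. Exact inversion of batches therefore follows from elementary linear algebra and counting.

## References

[1] L. T. Phong, Y. Aono, T. Hayashi, L. Wang, S. Moriai. Privacy-preserving deep learning via additively homomorphic encryption. *IEEE Trans. Inf. Forensics Secur.*, 2018.

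[2] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024. arXiv:2403.03945.

[3] K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.*, 2020.

[4] T. Tao, V. Vu. On random ±1 matrices: singularity and determinant. *STOC*, 2005.

[5] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200, 2025.

[6] K. Bouros, A. P. Liavas. Gradient inversion through linear and affine subspace constraints. arXiv:2611.13976, 2026.

[7] F. Diana, C. Xu, A. Nusser, G. Neglia. No more guessing: a verifiable gradient inversion attack in federated learning. arXiv:2604.15063, 2026.

[8] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659, 2026.

[9] P. Georgiev, F. Theis, A. Cichocki. Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Trans. Neural Netw.*, 2005.

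[10] M. Aharon, M. Elad, A. M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra Appl.*, 2006.

[11] J. E. Cohen, N. Gillis. Identifiability of complete dictionary learning. arXiv:1808.08765, 2018.

[12] D. A. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

[13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[14] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards B*, 1967.

[15] P. Erdős, A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[16] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.

[17] T. Brylawski. An affine representation for transversal geometries. *Stud. Appl. Math.*, 1975.

## A Deferred Proofs

**Proof of Theorem 3.1.** The matrix $GX^\top=LR$ has rank $b$, so the columns of $G$ and those of $L$ are two bases of its column space. Hence $G=LQ$ for a unique invertible $Q$, and cancelling $L$ gives $QX^\top=R$. If $S$ exposes $i$, then $\ker G_S=\operatorname{span}(e_i)$, and claim 2 follows from $L_S=G_SQ^{-1}$. Claim 3 follows from $\partial\mathcal L/\partial c=G\mathbf 1=L\overline Qs$. ∎

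**Proof of Lemma 3.3.** The first bound is trivial for $k=1$, so let $k\ge2$. By (2) and the inequality $\binom ds\le\frac dk\binom ks$ for $s\ge1$,

$$
\rho(k,d)\le\frac dk\sum_{s=1}^kT_s,
\qquad
T_s=\binom ks\binom k{s-1}2^{-s(k-s+1)}.
$$

These terms satisfy

$$
T_s=T_{k+1-s},\qquad
\frac{T_{s+1}}{T_s}=\frac{f(k-s)}{f(s)},\qquad\text{where } f(t)=t(t+1)2^{-t}.
$$

Since $f(t+1)/f(t)=(t+2)/(2t)$, the function $f$ is nonincreasing on the integers $t\ge2$. Thus $T_{s+1}\le T_s$ for $2\le s\le k/2$, and by symmetry $T_s\le T_2$ for $2\le s\le k-1$. Using $T_1=k2^{-k}$ and $T_2=f(k-1)T_1$, we obtain

$$
\sum_{s=1}^kT_s\le2T_1+(k-2)T_2
=k2^{-k}\left(2+\frac{k(k-1)(k-2)}{2^{k-1}}\right)\le6k2^{-k}.
$$

The last step holds because the fraction attains its maximum, $15/4$, at $k=5$ and $k=6$.

For the second bound, $6d2^{-d}\le0.939^d$ holds at $d=6$. It persists for larger $d$, since each step multiplies the left side by at most $7/12$.

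For $d\le5$, reveal the columns one at a time. The span of the first $j$ columns contains at most $j$ coordinate vectors. By Lemma 3.2, the next column lies in this span only if it vanishes in the remaining coordinates, which has probability at most $2^{j-d}$. Therefore

$$\rho(d,d)\le1-\prod_{j=1}^5(1-2^{-j})<0.71<0.939^5\le0.939^d.\qquad∎$$

**Proof of Theorem 5.1.** Put $d=b-1$.

(a) A given set exposes $i$ with probability $2^{-d}(1-\rho(d,d))$, and it exposes at most one index. Hence $q=b2^{-d}(1-\rho(d,d))$, and Lemma 3.3 applies.

(b) Each index is exposed with probability $q/b$ per sample. With $j$ indices missing, the expected wait for a new one is $b/(jq)$. Summing over $j$ gives $bH_b/q$. After $N$ samples, some index is missing with probability at most $b(1-q/b)^N\le be^{-Nq/b}$.

(c) Fix $i$ and let $K$ be the number of zeros in column $i$ of $G$. Form $M_i$ by keeping those $K$ rows and deleting column $i$. Conditional on column $i$, the matrix $M_i$ is half-sparse of size $K\times d$. Some set exposes $i$ exactly when $M_i$ has rank $d$. By Lemma 3.3, this fails with probability at most

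$$\mathbb P[K<d]+6d\,\mathbb E[2^{-K}]=\mathbb P[K\le b-2]+6d(3/4)^m.$$

Summing over $i$ gives (3). The filter's decision on a correct direction depends only on the corresponding column of $G$. These columns are independent, so it rejects at least one with probability $1-(1-p_{fr})^b$.

(d) By Lemma 4.2, almost surely every kept subspace is a facet. If all $b$ facets are kept, the output is correct, because $\bigcap_{j\ne i}V_j=\operatorname{span}(\hat x_i)$.

The facet $V_i$ is kept whenever $K>d$ and $M_i$ has rank $d$ after the deletion of any one row. Given $K=k>d$, this fails with probability at most $k\,\rho(k-1,d)\le12dk2^{-k}$. Thus $V_i$ is missed with probability at most

$$\mathbb P[K\le d]+12d\,\mathbb E[K2^{-K}]=\mathbb P[K\le b-1]+4md(3/4)^m,$$

where we used $\mathbb E[K2^{-K}]=\frac m4(3/4)^{m-1}$. Summing over $i$ gives (4). ∎

## B Lower Bounds on the Failure Probability

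**Proof of Proposition 6.1.** Let $a_1,\dots,a_b$ be the columns of $G$. For $i\ne j$, let $E_{ij}$ be the event $\operatorname{supp}a_j\subseteq\operatorname{supp}a_i$, which has probability $(3/4)^m$. On this event, any $G_S$ with zero $i$th column also has zero $j$th column, so no set exposes $i$. Hence $p_{\rm miss}\ge(3/4)^m$.

*Claim 1.* For fixed $b\ge3$, the coefficient $\binom k{b-1}$ grows at least quadratically in $k$. So there is a constant $C_b$ with $0.939^{(b-1)\binom k{b-1}}\le C_b4^{-k}$ for all $k\ge0$. We have $\mathbb E[4^{-K}]=(5/8)^m$, and $\tau=0$ gives $p_{fr}\le2^{-m}$. Therefore (5) is at most

$$bC_b(5/8)^m+b2^{-m}=o\big((3/4)^m\big).$$

*Claim 2.* Put $\alpha=b\,\mathbb P[K\le b-2]$ and $\beta=b(b-1)(3/4)^m$, so that $u=\alpha+6\beta$. An index whose column has at most $b-2$ zeros is never exposed. Since the columns are independent,

$$p_{\rm miss}\ge1-e^{-\alpha}\ge\frac\alpha{1+\alpha}.$$

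Next, let $Y$ count the events $E_{ij}$ that occur, so $\mathbb EY=\beta$. Events with disjoint index pairs are independent, and each event shares an index with fewer than $4b$ others. Two such events hold together with probability $(5/8)^m$ if they have the same first index or the same second index, and with probability $2^{-m}$ otherwise. As $4b(5/6)^m\le4m(5/6)^m<9$,

$$\mathbb EY^2\le\beta^2+\beta+4b(5/6)^m\beta\le\beta^2+10\beta.$$

By Cauchy–Schwarz, $p_{\rm miss}\ge\mathbb P[Y>0]\ge\beta/(10+\beta)$. Finally, $\max\{\alpha,\beta/10\}\ge u/61$, so

$$p_{\rm miss}\ge\frac u{61+u}\ge\frac{\min\{1,u\}}{62}.\qquad∎$$

**Nested Supports Cause Ambiguity.** The event $E_{ij}$ obstructs more than this particular search. When it occurs, replace

$$a_i\mapsto a_i+ta_j,\qquad a_j\mapsto(1-t)a_j,\qquad x_j\mapsto\frac{x_j-tx_i}{1-t}.$$

For small $t\ne0$, this changes the batch while preserving the zero pattern of $G$ and both gradients in Eq. 1.
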